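# Fair k-Center Clustering in MapReduce and Streaming Settings without LP Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fair $k$-center clustering, each protected group must make up a prescribed share of every cluster. Bera, Das, Galhotra and Kale (WWW 2022) gave a two-round MapReduce 9-approximation and a two-pass streaming $(7+\varepsilon)$-approximation for this problem, both with constant additive violation. Their proofs solve a linear program and then round the solution.

We prove both theorems from first principles, with no LP solver and no fractional assignment to round. Once the $k$ cluster sizes are guessed, the fairness constraints are capacities in a flow network. An augmenting-path search either finds the clustering or stops at a cut, and the cut shows how to improve the guess. The algorithms are deterministic, take polynomial time, have violation less than 2, and keep all their workspace within the stated memory bounds.

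## CCS CONCEPTS

• **Theory of computation → Facility location and clustering**.

## KEYWORDS

fairness, $k$-center clustering, network flows, perceptron

## 1 INTRODUCTION

A clustering chosen on distances alone may leave a demographic group nearly absent from some clusters. Chierichetti et al. [9] proposed ruling this out by constraining the composition of each cluster. Ahmadian et al. [2] allowed many groups, with a cap on the share of each. Bera et al. [5] and Bercea et al. [7] allowed both upper and lower bounds. We study the $k$-center objective in this last model.

For inputs too large for one machine's memory, Bera, Das, Galhotra and Kale [6] gave the first constant-factor algorithms in the massively parallel computation (MPC) and streaming models. Ceccarello et al. [8] later obtained better ratios in metrics of low doubling dimension. Wu et al. [18] report an MPC ratio of $3+\varepsilon$. To our knowledge their resource bounds also depend on the doubling dimension, though we have not checked their full text. Our subject is the result of [6] for arbitrary metrics.

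The proof in [6] compresses the input to a weighted summary and solves a linear program (LP) for a fair fractional assignment. It then forms a residual LP and applies an iterative rounding theorem imported from [5]. The shortest earlier proof we know replaces iterative rounding by the flow rounding of [2, 7]; Remark 3.7 of [6] suggests a similar replacement. That proof still has two stages, an LP solver and then a flow computation, and this pattern remains in use [10]. We show that the flow computation, together with a one-line update rule, does the whole job.

**Our Contributions.** We give a self-contained proof of the two main theorems of [6]. There are $n$ points, $m$ machines, and a set $\Gamma$ of groups. A *word* holds a point, a distance, or an integer of $O(\log n)$ bits.

**Theorem 1.1.** *Let the input be split evenly among $m$ machines.* FAIR $k$-CENTER *has a deterministic polynomial-time MPC algorithm with two communication rounds, approximation ratio 9, and additive violation less than 2. It communicates $O(mk|\Gamma|)$ words in total, and each machine uses $O(\max\{n/m,\ mk|\Gamma|\})$ words of memory.*

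Counting the bits of each integer gives the factor $\log n$ in the statement of [6]. In the next theorem, $\Delta$ is the aspect ratio of the metric.

**Theorem 1.2.** *For $0<\varepsilon\le1$,* FAIR $k$-CENTER *has a deterministic polynomial-time streaming algorithm with two passes, approximation ratio $7+\varepsilon$, and additive violation less than 2. It uses $O(k|\Gamma|\varepsilon^{-1}\log\Delta)$ words.*

These memory bounds include all workspace. The MPC linear program of [6] has $mk^2|\Gamma|$ variables, and the space needed to solve it is not analyzed there. In exchange, our assignment step takes time polynomial in $n$, whereas an LP solver takes time polynomial in the length of the summary. The theorems of [6] state no time bound, and we claim no gain in speed.

**High Level Idea.** A fairness constraint compares the number of points of one group in a cluster with the size of that cluster. If the vector $s$ of sizes is fixed, the constraint becomes a pair of capacities. We round these outward to integers and look for an integer flow. Any such flow is a clustering with violation less than 2.

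If no flow exists, some cut is short of capacity, and by integrality it is short by at least 1. The unrounded capacity of this cut is an affine function of $s$. The cut is not short at the size vector $s^\star$ of a fair assignment. A small step along its gradient therefore moves $s$ closer to $s^\star$ by a definite amount, which can happen only polynomially often.

The ingredients are known. The summaries are those of [6], built on [11, 12, 15]. Moving whole optimal clusters to nearby centers is from [5, 7]. The network is essentially that of [2, 7], where its capacities are read off an LP solution. The flow-or-cut alternative is Hoffman's circulation theorem [13]. The update is the relaxation method [1, 16], analyzed like the perceptron [17], and using cuts to steer a few coupling variables goes back to Benders [4]. Parameterized algorithms [3, 14] also fix cluster statistics before computing a flow, but they find them by integer programming or enumeration. What we add is the observation that integrality gives the perceptron a unit margin in the space of cluster sizes, so the LP never has to be solved.

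## 2 DEFINITIONS AND PRELIMINARIES

The input is a set $X$ of $n$ points, possibly co-located, in a metric space with distance $d$. It is partitioned into groups $X_\ell$, $\ell\in\Gamma$, also called *colors*. Each color has bounds $0\le\alpha_\ell\le\beta_\ell\le1$, given as ratios of $O(\log n)$-bit integers. We assume $k,|\Gamma|\le n$ and write $d(x,C)=\min_{c\in C}d(x,c)$.

**Definition 2.1 (Fairness).** A set $Y\subseteq X$ has *violation at most $\lambda$* if
$$\alpha_\ell|Y|-\lambda\le|Y\cap X_\ell|\le\beta_\ell|Y|+\lambda\qquad\text{for all }\ell\in\Gamma.$$
It is *fair* if this holds with $\lambda=0$. Adding these inequalities shows that a disjoint union of fair sets is fair.

**Problem 2.2 (FAIR $k$-CENTER).** *Choose $C\subseteq X$ with $|C|\le k$ and $\phi:X\to C$ so that every cluster $\phi^{-1}(c)$ is fair and the cost $\max_x d(x,\phi(x))$ is as small as possible.*

We assume that the instance is feasible and fix an optimal solution, of cost $\mathrm{OPT}$. Two of any $k+1$ points share an optimal cluster, which gives the following.

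**Observation 2.3.** *Among any $k+1$ input points, some two are within distance $2\,\mathrm{OPT}$.*

**Definition 2.4 (Summaries and tables).** A *$(\rho,\sigma)$-summary* consists of sets $C\subseteq U\subseteq X$ with $|C|\le k$ and a map $p:X\to U$ such that
$$d(x,p(x))\le\rho\quad\text{and}\quad d(x,C)\le\sigma\qquad\text{for all }x\in X.$$
A point $x\in X_\ell$ has *type* $(p(x),\ell)$, and $w(u,\ell)$ is the number of points of type $(u,\ell)$.

A *table* is a family of nonnegative integers $z(u,\ell,c)$ with $\sum_{c\in C}z(u,\ell,c)=w(u,\ell)$. An assignment *follows* $z$ if it sends exactly $z(u,\ell,c)$ points of type $(u,\ell)$ to $c$.

A table can be followed one point at a time: send a point of type $(u,\ell)$ to any $c$ with $z(u,\ell,c)>0$, and decrement that entry.

**Big Data Models.** In the MPC model, machine $i$ starts with a set $X^i$ of at most $\lceil n/m\rceil$ points. A round consists of local computation followed by an exchange of messages. At the end, each machine outputs the centers assigned to its own points.

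In the streaming model, the points are read in order, and the last pass outputs the center assigned to each. As in [6], the range of possible distances is known. Nonzero distances lie in $[d_{\min},d_{\max}]$, and $\Delta=d_{\max}/d_{\min}$, which we take to be at least 2.

## 3 FAIR k-CENTER IN THE MPC SETTING

For $Y\subseteq X$, let GREEDY$(Y)$ be the algorithm of Gonzalez [11]. It starts from any point of $Y$ and repeatedly adds a point of $Y$ farthest from those already chosen, until it has $\min\{k,|Y|\}$ points.

> **Algorithm 1: MPC algorithm**
>
> 1. Machine $i$ computes $U_i=$ GREEDY$(X^i)$. For $x\in X^i$, it lets $p(x)$ be a nearest point of $U_i$.
> 2. *Round 1.* Machine $i$ sends $U_i$ and the counts $w(u,\ell)$, $u\in U_i$, to Machine 1.
> 3. Machine 1 sets $U=\bigcup_iU_i$ and $C=$ GREEDY$(U)$. It computes a table $z$ by Algorithm 2.
> 4. *Round 2.* Each nonzero entry $z(u,\ell,c)$ is sent, with $u,\ell,c$, to the machine that owns $u$.
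> 5. Each machine assigns its points by following $z$.

**Lemma 3.1.** *Algorithm 1 builds a $(2\,\mathrm{OPT},4\,\mathrm{OPT})$-summary.*

*Proof.* Suppose some $y\in Y$ is farther than $2\,\mathrm{OPT}$ from GREEDY$(Y)$. By the greedy rule, each chosen point was then farther than $2\,\mathrm{OPT}$ from its predecessors. The $k$ chosen points and $y$ contradict Observation 2.3. So GREEDY$(Y)$ covers $Y$ within $2\,\mathrm{OPT}$. Taking $Y=X^i$ gives $d(x,p(x))\le2\,\mathrm{OPT}$, and taking $Y=U$ gives $d(p(x),C)\le2\,\mathrm{OPT}$. ∎

### 3.1 Algorithm for weighted fair assignment

The next theorem serves both models.

**Theorem 3.2.** *Given $U,C,w$ from a $(\rho,\sigma)$-summary, one can compute a table $z$ with $O(|U||\Gamma|)$ nonzero entries, in polynomial time and $O(|U||\Gamma|)$ words. Every assignment that follows $z$ has cost at most $\mathrm{OPT}+2\rho+\sigma$ and violation less than 2.*

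For a radius $R$ and a vector $s\in\mathbb R^C_{\ge0}$ of guessed sizes, define a network $N(R,s)$. Its nodes are a hub $h$, the types $(u,\ell)$, a *slot* $[c,\ell]$ for each center and color, and the centers $c$. Its arcs are as follows.

| arc $e$ | lower bound $a_e(s)$ | upper bound $b_e(s)$ |
|---|---|---|
| $h\to(u,\ell)$ | $w(u,\ell)$ | $w(u,\ell)$ |
| $(u,\ell)\to[c,\ell]$, if $d(u,c)\le R$ | $0$ | $\infty$ |
| $[c,\ell]\to c$ | $\alpha_\ell s_c$ | $\beta_\ell s_c$ |
| $c\to h$ | $s_c$ | $s_c$ |

Arcs in the second row are *assignment arcs*. A *circulation* is a flow that is conserved at every node. It is *good* if it is integral and $\lfloor a_e(s)\rfloor\le f_e\le\lceil b_e(s)\rceil$ on every arc. For a set $S$ of nodes, let
$$F_S(s)=\sum_{e\text{ leaves }S}b_e(s)-\sum_{e\text{ enters }S}a_e(s).$$

When $F_S$ is finite, it is an affine function of $s$, with gradient $g_S$ say. Each $s_c$ occurs in the bounds of $|\Gamma|+1$ arcs, with coefficients in $[0,1]$. Hence
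$$\|g_S\|^2\le K:=k(|\Gamma|+1)^2.$$

The following claim is a form of Hoffman's theorem [13], with its standard proof.

**Claim 3.3.** *With at most $\sum_e a_e(s)$ augmentations, one finds either a good circulation or a set $S$ with $F_S(s)\le-1$.*

*Proof.* Start with $f=0$ and maintain an integral circulation with $0\le f\le\lceil b\rceil$. If $f$ is not good, some arc $e=(v\to v')$ has $f_e<\lfloor a_e\rfloor$. Let $S$ be the set of nodes reachable from $v'$ by going forward on arcs with $f<\lceil b\rceil$ and backward on arcs with $f>\lfloor a\rfloor$.

If $v\in S$, take such a simple path from $v'$ to $v$, close it with $e$, and push one unit around the cycle. This preserves the invariant and reduces the total shortfall below the bounds $\lfloor a\rfloor$ by at least 1.

If $v\notin S$, every arc leaving $S$ has $f\ge b$, and every arc entering $S$ has $f\le a$. The arc $e$ enters $S$ and has $f_e\le a_e-1$. The flow out of $S$ equals the flow into $S$, so $F_S(s)\le-1$. ∎

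> **Algorithm 2: Weighted fair assignment**
>
> For each $R\in\{d(u,c):u\in U,\ c\in C\}$ in increasing order, set $s\leftarrow0$ and repeat $Kn^2+1$ times:
>
> 1. Apply Claim 3.3 to $N(R,s)$.
> 2. If it gives a good circulation, stop and return the flows on the assignment arcs as $z$. Absent arcs get 0.
> 3. If it gives a set $S$, put $s\leftarrow\max\{0,\ s+g_S/K\}$, coordinatewise.

**Lemma 3.4.** *Algorithm 2 stops with a good circulation at some $R\le\mathrm{OPT}+\rho+\sigma$.*

*Proof.* Send each optimal cluster, as a whole, to a point of $C$ nearest its center. The resulting assignment $\phi^\star:X\to C$ has fair clusters, since they are unions of fair sets. Let $s^\star$ be the vector of their sizes. The radius
$$R^\star=\max_x d(p(x),\phi^\star(x))\le\rho+\mathrm{OPT}+\sigma$$
is on the algorithm's list. It suffices to show that the algorithm stops if it reaches $R^\star$.

For each point $x$, of color $\ell$, send one unit around the cycle
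$$h\to(p(x),\ell)\to[\phi^\star(x),\ell]\to\phi^\star(x)\to h.$$
By fairness, this circulation in $N(R^\star,s^\star)$ lies between $a(s^\star)$ and $b(s^\star)$. Conservation then gives $F_S(s^\star)\ge0$ for every $S$.

So whenever step 3 is executed at radius $R^\star$,
$$\langle g_S,\ s^\star-s\rangle=F_S(s^\star)-F_S(s)\ge1,$$
and therefore
$$\Big\|s+\frac{g_S}K-s^\star\Big\|^2\le\|s-s^\star\|^2-\frac2K+\frac{\|g_S\|^2}{K^2}\le\|s-s^\star\|^2-\frac1K.$$
Raising negative coordinates to 0 does not increase the distance to $s^\star\ge0$. The squared distance starts at $\|s^\star\|^2\le n^2$, so step 3 is executed at most $Kn^2$ times at this radius. ∎

*Proof of Theorem 3.2.* Conservation at the type nodes shows that $z$ is a table. Let $\phi$ follow it.

*Cost.* Every $x$ has $d(x,\phi(x))\le d(x,p(x))+R\le\mathrm{OPT}+2\rho+\sigma$.

*Fairness.* Suppose the cluster of $c$ has $t$ points, of which $t_\ell$ have color $\ell$. These numbers are the flows on $c\to h$ and $[c,\ell]\to c$. Thus $|t-s_c|<1$ and
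$$\alpha_\ell t-2\le\alpha_\ell s_c-1<t_\ell<\beta_\ell s_c+1\le\beta_\ell t+2.$$

*Time.* An update changes each $s_c$ by at most 1, so $s_c\le Kn^2+1$ at every radius. Each of the polynomially many calls to Claim 3.3 therefore makes polynomially many augmentations.

*Space.* The network has $O(|U||\Gamma|)$ nodes. Arcs and radii are recomputed from $U$ when needed, and only nonzero flows are stored. After each augmentation, while the assignment arcs with positive flow contain an undirected cycle, push flow around that cycle until one of its arcs is empty. These arcs have bounds $0$ and $\infty$, and no other arc changes, so the proof of Claim 3.3 is unaffected. The positive assignment arcs now form a forest, and the next augmentation adds at most one arc per node. Hence $f$ and $z$ occupy $O(|U||\Gamma|)$ words.

Finally, each $s_c$ is an integer multiple of $1/(KD)$, where $D$ is the product of the denominators of the $2|\Gamma|$ fairness bounds. So $s$ occupies $O(|C||\Gamma|)$ words, as does $g_S$. ∎

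*Proof of Theorem 1.1.* By Lemma 3.1 and Theorem 3.2, Algorithm 1 has cost at most $(1+2\cdot2+4)\,\mathrm{OPT}=9\,\mathrm{OPT}$ and violation less than 2. Since $|U|\le mk$, each round carries $O(mk|\Gamma|)$ words, and Algorithm 2 runs in that much space. The remaining work of a machine takes space linear in its input and its messages. ∎

### 3.2 A variant with no size updates

This subsection is not needed for either theorem. It shows that, for one more $\mathrm{OPT}$ in the cost, the color-blind cluster sizes are already a correct guess.

**Proposition 3.5.** *Given a $(\rho,\sigma)$-summary, let $\psi:X\to C$ be any assignment of cost at most $\sigma$, and put $s_c=|\psi^{-1}(c)|$. Then $N(R,s)$ has a good circulation for $R=2\,\mathrm{OPT}+\rho+\sigma$.*

*Proof.* For each optimal cluster $O$ and each $(x,y)\in O\times O$, with $x$ of color $\ell$, send $1/|O|$ units around
$$h\to(p(x),\ell)\to[\psi(y),\ell]\to\psi(y)\to h.$$
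The assignment arc exists because $d(x,y)\le2\,\mathrm{OPT}$. Each $x$ sends one unit in total. Each $y$ brings one unit to $\psi(y)$, and the share of color $\ell$ in that unit is $|O\cap X_\ell|/|O|\in[\alpha_\ell,\beta_\ell]$. So this circulation lies between $a(s)$ and $b(s)$. Hence $F_S(s)\ge0$ for all $S$, and Claim 3.3 gives a good circulation. ∎

In Algorithm 1, take $\psi(x)$ to be the center nearest $p(x)$. Machine 1 can compute its cluster sizes from $w$. One flow computation per trial radius then gives a 10-approximation. Since $s$ is integral, the violation is less than 1.

## 4 A TWO-PASS STREAMING ALGORITHM

Only the summary changes. Let $T$ consist of $0$ and the numbers $d_{\min}(1+\varepsilon/6)^j$ for $0\le j\le\lceil\log_{1+\varepsilon/6}\Delta\rceil$. Then $|T|=O(\varepsilon^{-1}\log\Delta)$.

> **Algorithm 3: Streaming algorithm**
>
> 1. *First pass.* For each $\tau\in T$, keep an initially empty list $U_\tau$ and counts $w_\tau$. When a point $x$ of color $\ell$ arrives:
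>    - If no member of $U_\tau$ is within $2\tau$ of $x$, append $x$. Discard $\tau$ if the list now has $k+1$ members.
>    - If $\tau$ survives, let $p_\tau(x)$ be the first member within $2\tau$ of $x$, and increment $w_\tau(p_\tau(x),\ell)$.
> 2. Take the smallest surviving $\tau$. Compute $z$ by Algorithm 2, with $U=C=U_\tau$ and $w=w_\tau$.
> 3. *Second pass.* For each $x$, recompute $p_\tau(x)$ and assign $x$ by following $z$.

**Lemma 4.1.** *Some threshold survives, and the smallest survivor satisfies $\tau\le(1+\varepsilon/6)\,\mathrm{OPT}$.*

*Proof.* The value $\mathrm{OPT}$ is a distance between input points, so some $\tau'\in T$ satisfies $\mathrm{OPT}\le\tau'\le(1+\varepsilon/6)\,\mathrm{OPT}$. The members of $U_{\tau'}$ are pairwise more than $2\,\mathrm{OPT}$ apart. By Observation 2.3, there are at most $k$ of them, so $\tau'$ survives. ∎

*Proof of Theorem 1.2.* A list grows only at its end, so $p_\tau(x)$ is the same in both passes. The chosen list gives a $(2\tau,2\tau)$-summary. By Theorem 3.2 and Lemma 4.1, the violation is less than 2 and the cost is at most
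$$\mathrm{OPT}+6\tau\le(7+\varepsilon)\,\mathrm{OPT}.$$
The first pass uses $O(k|\Gamma|)$ words for each of the $|T|$ thresholds. The remaining steps use $O(k|\Gamma|)$ words. ∎

## 5 CONCLUSION

Both guarantees of [6] follow from a pigeonhole argument, an augmenting-path search, and one decreasing squared distance. Searching over the $k$ cluster sizes removes the LP solver and the separate rounding stage, and it keeps the workspace linear in the size of the summary. We do not know whether the ratio 9 can be reached with no size updates, as the ratio 10 is in Section 3.2.
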